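\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Rz}{\mathcal{R}_0}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\JJ}{\mathcal{J}}

\title{A single cancellation for the global stability of a networked SIR model with saturated incidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasts of tuberculosis can be guided by compartmental models whose long-term behavior is known. Barman, Panja, Mishra, and Chakraborty use for this purpose a modified networked Susceptible-Infectious-Recovered (MN-SIR) model. They state that its disease-free equilibrium is globally asymptotically stable when $\Rz<1$, and that its endemic equilibrium is so when $\Rz>1$. We give one short proof of both statements. After $S$ is replaced by $S+I$, one equation is linear and the other is an affine expression times a function of $I$. Multiplying and adding the two equations cancels their coupling and leaves a negative sum of squares with constant coefficients. The proof needs no iteration of bounds, mean inequality, invariance principle, or preliminary estimate on $S$. It covers the threshold $\Rz=1$ and the range $\beta\ge\alpha\mu$, in which the original iteration does not converge. The same calculation also gives an explicit exponential rate, independent of the network, whenever $\Rz\neq1$.
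\end{abstract}

\section{Introduction}\label{sec:intro}
Tuberculosis spreads within regions through contact and between regions through travel. Barman, Panja, Mishra, and Chakraborty \cite{BPMC} describe both mechanisms by the MN-SIR model, which joins the saturated incidence of Capasso and Serio \cite{CS} to diffusion on a graph, as in \cite{TZZ}. They feed its solutions to neural forecasters. Their main mathematical result, Theorems 1 and 2 of \cite{BPMC}, is that the basic reproduction number $\Rz$ decides which equilibrium is globally stable.

Three methods are commonly used for such results. The first, followed in \cite{BPMC}, improves upper and lower bounds in alternation; Xu and Ma \cite{XM} used it for a delayed model with the same incidence. The second uses Volterra's logarithmic Lyapunov function in every compartment. Korobeinikov \cite{Kor} and McCluskey \cite{McC} developed it for nonlinear incidence, Li and Shuai \cite{LS} showed how to assemble such functions over a network, and Barman and Mishra \cite{BM} applied it to a vaccination model with graph diffusion. The third method is the closest to ours. It combines the square of a population total with a function of the infectives, as in Vargas-De-Le\'on \cite{VDL} and Mohamed, Ahmedou, and Elemine Vall \cite{MAE}. In a related spirit, Li, Yang, Xiao, and Liu \cite{LYXL} handle nonlinear incidence in a single population by changing variables and generalizing the Lyapunov function.

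Our Lyapunov function belongs to this third family, and we claim no priority for it on a single node. Integrals of the form $\int (s-\bar I)/f(s)\,ds$, which we use to remove the saturation, are classical in predator-prey theory \cite{Har}. The compatibility of convexity with a common diffusion coefficient is also classical \cite{Wei,RRW}, and Ito \cite{Ito} has advocated strict Lyapunov functions for the SIR model in place of LaSalle's principle. Using these ideas, this note contributes the following:
\begin{itemize}
\item We obtain both stability theorems on the network, and the case $\Rz=1$, from one calculation. The only outside result used is the existence, uniqueness, and continuation theorem for ordinary differential equations.
\item We prove Lyapunov stability as well as attraction, with no relation imposed between transmission and saturation. The endemic argument of \cite{BPMC} requires $\beta<\alpha\mu$.
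\item As a supplement, we derive a convergence rate that does not depend on the graph, the mobility, or the initial data.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
This section reviews what the existing methods require (Section \ref{sec:review}) and records two elementary facts about graph diffusion (Section \ref{sec:diffusion}). Only the latter are used in our proofs.

\subsection{Stability Proofs: A Review}\label{sec:review}
The algebra of each method is already visible on one node, where
\[
\dot S=\Lambda-\frac{\beta SI}{1+\alpha I}-\mu S,\qquad
\dot I=\frac{\beta SI}{1+\alpha I}-mI,\qquad m:=\gamma+\mu .
\]
Here $\Lambda,\beta,\gamma,\mu>0$ are the recruitment, transmission, recovery, and death rates, and $\alpha\ge0$ measures saturation. Suppose that $\Rz:=\beta\Lambda/(\mu m)>1$, and let $(S^*,I^*)$ be the endemic equilibrium.

The iteration in \cite{BPMC}, for $\alpha>0$, starts from the upper bound $\Lambda/\mu$ for $S$. It produces lower and upper bounds alternately by the map
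\[
s\longmapsto \frac1\mu\Big(\Lambda-\frac{\beta s-m}{\alpha}\Big)=S^*-\frac{\beta}{\alpha\mu}\,(s-S^*).
\]
The iterates converge only if $\beta<\alpha\mu$. Otherwise the argument stops at the first lower bound $B$, since it needs $\beta B>m$, whereas $\beta B-m=m(\Rz-1)\big(1-\beta/(\alpha\mu)\big)$. For the posterior means fitted to Japan in \cite{BPMC}, the ratio $\beta/(\alpha\mu)$ is about $75$.

The Volterra function $S-S^*\ln S+I-I^*\ln I$ works for all parameters. With $s=S/S^*$, $z=I/I^*$, and $r=(1+\alpha I)/(1+\alpha I^*)$, its derivative has to be regrouped as
\[
-\frac{\mu(S-S^*)^2}{S}+mI^*\Big(3-\frac1s-\frac sr-r\Big)-mI^*\,\frac{(r-1)(z-r)}{r}.
\]
One then uses the positivity of $S$, the arithmetic-geometric mean inequality, and the fact that $r$ lies between $1$ and $z$. The composite function of \cite{MAE}, adapted to the present incidence, avoids the mean inequality. It requires splitting a difference of quotients, and leaves a remainder $-(m+\mu)\alpha S(I-I^*)^2/(1+\alpha I)$ whose sign again depends on that of $S$. In both \cite{BM} and \cite{MAE}, the disease-free case takes a second function and a second calculation. None of these steps occurs below.

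\subsection{Graph Laplacian Diffusion}\label{sec:diffusion}
Let $V$ be the node set of a finite connected graph with symmetric weight matrix $A=(a_{xy})$, where $a_{xy}\ge0$ and $a_{xx}=0$. For a mobility $\sigma>0$, put
\[
\Delta h(x)=\sum_{y\in V}a_{xy}\,[h(y)-h(x)],\qquad \PP=\frac{\partial}{\partial t}-\sigma\Delta .
\]
Symmetry gives $\sum_x\Delta h(x)=0$. If $\varphi$ is convex and $C^1$ on an interval containing the values of $h$, then $\varphi(h(y))-\varphi(h(x))\ge\varphi'(h(x))[h(y)-h(x)]$, and therefore
\begin{equation}\label{chain}
\PP\,\varphi(h)\le\varphi'(h)\,\PP h .
\end{equation}

\section{Modified Networked SIR (MN-SIR) Model}\label{sec:model}

\subsection{Model Formulation}
With $f(I)=I/(1+\alpha I)$, the susceptible and infected populations $S(x,t)$ and $I(x,t)$ of \cite{BPMC} obey
\begin{equation}\label{model}
\begin{aligned}
\PP S&=\Lambda-\beta Sf(I)-\mu S, &\qquad S(x,0)&=S_0(x)>0,\\
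\PP I&=\beta Sf(I)-mI, & I(x,0)&=I_0(x)\ge0,
\end{aligned}
\qquad x\in V.
\end{equation}
This is a smooth system of ordinary differential equations on the open set where $1+\alpha I(x)>0$ for all $x$. We write $[0,T)$ for the maximal interval of existence in that set.

\subsection{Equilibrium Points}
The disease-free equilibrium is $(\Lambda/\mu,0)$. For $\Rz>1$ there is also the endemic equilibrium
\[
S^*=\frac{\alpha\Lambda+m}{\alpha\mu+\beta},\qquad I^*=\frac{\mu(\Rz-1)}{\alpha\mu+\beta}.
\]
Let $(\bar S,\bar I)$ denote the former if $\Rz\le1$ and the latter if $\Rz>1$, and put $\delta=m\max\{1-\Rz,0\}$. In either case,
\begin{equation}\label{equil}
\Lambda=\mu\bar S+m\bar I,\qquad \beta\bar S=m(1+\alpha\bar I)-\delta,\qquad \delta\bar I=0 .
\end{equation}
We measure the deviation from this equilibrium by
\[
v=I-\bar I,\qquad w=(S+I)-(\bar S+\bar I),
\]
and define
\begin{equation}\label{L}
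L=\frac{\beta}{2\gamma}\,w^2+H(I),\qquad H(I)=\frac{\alpha}{2}\,v^2+v-\bar I\ln\frac{I}{\bar I}.
\end{equation}
If $\bar I>0$, the domain of $H$ is $\JJ=(0,\infty)$. If $\bar I=0$, the logarithmic term is omitted and $\JJ=[0,\infty)$. The function $H$ is convex, is positive except at its zero $\bar I$, and has compact sublevel sets in $\JJ$. It is chosen so that $IH'(I)=(1+\alpha I)v$, that is,
\begin{equation}\label{fH}
H'(I)f(I)=v .
\end{equation}

\subsection{Stability Analysis}
An equilibrium is \emph{globally asymptotically stable} for a class of initial data if it is Lyapunov stable and every solution in the class exists for all $t\ge0$ and converges to it, uniformly in $x\in V$. We need two lemmas. The first ensures that the logarithm in Eq.~\eqref{L} is defined, and the second contains the cancellation.

\begin{lemma}\label{lem:pos}
Every solution of Eq.~\eqref{model} has $I\ge0$. If $I_0\not\equiv0$, then $I>0$ on $V\times(0,T)$.
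\end{lemma}
\noindent See Appendix \ref{pf:pos} for the proof.

\begin{lemma}\label{lem:diss}
Along any solution of Eq.~\eqref{model} for which $I$ takes values in $\JJ$,
\[
\PP L\le-D,\qquad\text{where}\quad D=\frac{\beta\mu}{\gamma}\,w^2+(\beta+\alpha m)\,v^2+\delta I .
\]
\end{lemma}
\noindent See Appendix \ref{pf:diss} for the proof. Summing this inequality over the nodes yields both theorems of \cite{BPMC}.

\begin{theorem}\label{thm:dfe}
If $\Rz\le1$, then $(\Lambda/\mu,0)$ is globally asymptotically stable for all initial data in Eq.~\eqref{model}.
\end{theorem}

\begin{theorem}\label{thm:ee}
If $\Rz>1$, then $(S^*,I^*)$ is globally asymptotically stable for all initial data in Eq.~\eqref{model} with $I_0\not\equiv0$.
\end{theorem}
\noindent Appendix \ref{pf:main} proves the two theorems together. The condition $I_0\not\equiv0$ is implicit in \cite{BPMC}. It is necessary, because $I_0\equiv0$ forces $I\equiv0$.

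\medskip
Since Lemma \ref{lem:diss} holds at each node and has constant coefficients, it also gives a rate. This supplement is not needed for Theorems \ref{thm:dfe} and \ref{thm:ee}.

\begin{theorem}\label{thm:rate}
If $\Rz<1$, put $W=L$ and $\kappa=\min\{2\mu,\delta\}$. If $\Rz>1$ and $I_0\not\equiv0$, put $W=e^{L/I^*}-1$ and $\kappa=\min\{2\mu,\beta I^*\}$. Then
\[
\max_{x\in V}W(x,t)\le e^{-\kappa(t-t_0)}\max_{x\in V}W(x,t_0)\qquad(t\ge t_0>0).
\]
In particular, $|S-\bar S|+|I-\bar I|=O(e^{-\kappa t/2})$ as $t\to\infty$.
\end{theorem}
\noindent See Appendix \ref{pf:rate} for the proof.

\begin{remark}
The recovered class satisfies $\PP R=\gamma I-\mu R$. Hence $N=S+I+R-\Lambda/\mu$ solves $\PP N=-\mu N$, and Eq.~\eqref{chain} gives $\frac{d}{dt}\sum_xN^2\le-2\mu\sum_xN^2$. Theorems \ref{thm:dfe} and \ref{thm:ee} therefore extend to all three compartments. They also hold for $\gamma=0$: replacing $\beta/\gamma$ by $\beta/\mu$ in $L$ turns $D$ into $\beta(w^2-wv+v^2)+\alpha mv^2+\delta I$, which is still positive away from the equilibrium. For $\sigma=0$ the nodes decouple, and the theorems apply to each node separately.
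\end{remark}

\section{Limitations and Future Scope}
The proof uses two features of the MN-SIR model. The rates are the same at all nodes, which makes the equilibria constant, and $S$ and $I$ share one mobility, which makes the equation for $w$ diffuse only $w$. The Volterra function does not need the second feature and remains preferable when the mobilities differ. Our simplification lies within Lyapunov's direct method: it shortens the algebra, merges the cases, and removes auxiliary estimates. We do not claim that the exponent in Theorem \ref{thm:rate} is optimal, and the constant in front of the exponential depends on the solution.

\section{Conclusion and Discussion}
In the variables $S+I$ and $I$, the MN-SIR model is a logistic-type equation coupled to a linear negative feedback. Excess population promotes infection, and excess infection removes population. The function $L$ weights these two effects so that they cancel exactly, and diffusion can only lower its total because it is convex. The value of $\Rz$ enters only through the choice of the equilibrium at which $L$ is centered, which is why one argument settles both extinction and persistence.

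\appendix
\section{Mathematical Proofs}

\subsection{Proof of Lemma \ref{lem:pos}}\label{pf:pos}
\noindent\textbf{Proof.} Along the solution, the vector $I$ satisfies a linear system $\dot I=(\sigma A+C(t))I$ with $C(t)$ diagonal and continuous. Given $t_1<T$, choose $M$ so that $C(t)+M\,\mathrm{Id}\ge0$ on $[0,t_1]$. Then $e^{Mt}I$ solves a linear system whose matrix is entrywise at least $\sigma A$. Comparing Picard series term by term gives
\[
e^{Mt}I(\cdot,t)\ge e^{\sigma tA}I_0\ge0\qquad(0\le t\le t_1).
\]
For $t>0$, every entry of $e^{\sigma tA}$ is positive because the graph is connected. \qed

\subsection{Proof of Lemma \ref{lem:diss}}\label{pf:diss}
\noindent\textbf{Proof.} By Eq.~\eqref{model}, we have $\PP w=\Lambda-\mu S-mI$ and $\PP I=f(I)[\beta S-m(1+\alpha I)]$. Substituting $S=\bar S+w-v$ and $I=\bar I+v$, and using Eq.~\eqref{equil}, we get
\[
\PP w=-\mu w-\gamma v,\qquad
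\PP I=f(I)\big[\beta w-(\beta+\alpha m)v-\delta\big].
\]
Multiply the first equation by $\beta w/\gamma$ and the second by $H'(I)$, and add. By Eqs.~\eqref{chain} and \eqref{fH},
\[
\PP L\le\frac{\beta}{\gamma}\,w\,(-\mu w-\gamma v)+v\big[\beta w-(\beta+\alpha m)v-\delta\big]=-D,
\]
since the terms $\mp\beta wv$ cancel and $\delta v=\delta I$. \qed

\subsection{Proof of Theorems \ref{thm:dfe} and \ref{thm:ee}}\label{pf:main}
\noindent\textbf{Proof.} What remains is Lyapunov's classical argument. On $X=(\mathbb{R}\times\JJ)^V$, the function $E=\sum_xL$ is continuous and nonnegative, has compact sublevel sets, and vanishes only at the equilibrium. Thus the sets $\{E\le\varepsilon\}$, $\varepsilon>0$, form a neighborhood basis of the equilibrium in $X$. By Lemma \ref{lem:pos}, the solution lies in $X$ for $t>0$, and also for $t=0$ if it starts near the equilibrium. Summing Lemma \ref{lem:diss} over $V$ gives
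\[
\frac{dE}{dt}\le-\sum_{x\in V}D\le0 .
\]
Hence each compact set $\{E\le\varepsilon\}$ is forward invariant. This proves stability and $T=\infty$.

If $E$ stayed above some $\varepsilon>0$, then for $t\ge1$ the solution would remain in the compact set $\{\varepsilon\le E\le E|_{t=1}\}$. There $\sum_xD$ has a positive minimum, so $E$ would eventually become negative. Therefore $E\to0$, and the solution converges to $(\bar S,\bar I)$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{pf:rate}
\noindent\textbf{Proof.} We first show that $\PP W\le-\kappa W$. If $\Rz<1$, then $D\ge\kappa L$ term by term, and Lemma \ref{lem:diss} applies. If $\Rz>1$, write $L/I^*=q+g$, where
\[
q=\frac{1}{2I^*}\Big(\frac{\beta}{\gamma}w^2+\alpha v^2\Big)\ge0,\qquad g=z-1-\ln z\ge0,\qquad z=\frac{I}{I^*}.
\]
Since $e^{-g}=ze^{1-z}\ge z(2-z)=1-(z-1)^2$, we have
\[
\frac{D}{I^*}\ge2\mu q+\beta I^*(z-1)^2\ge\kappa\big[(1-e^{-q})+(1-e^{-g})\big]\ge\kappa\big(1-e^{-q-g}\big).
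\]
Eq.~\eqref{chain} and Lemma \ref{lem:diss} now give $\PP W\le-e^{q+g}D/I^*\le-\kappa W$.

The matrix $\Delta$ has nonnegative off-diagonal entries and zero row sums, so $e^{t\sigma\Delta}$ has nonnegative entries and unit row sums for $t\ge0$. Variation of constants yields
\[
W(\cdot,t)\le e^{-\kappa(t-t_0)}e^{(t-t_0)\sigma\Delta}\,W(\cdot,t_0),
\]
which implies the stated bound. Finally, $W$ is at least a positive multiple of $w^2+v^2$ near the equilibrium, which gives the last assertion. \qed

\end{document}
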